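# The number of iterations of the auction algorithm with similar persons and objects

Claude

*Autonomous unpublished manuscript*

**Abstract**

The auction algorithm of Bertsekas and Castañón treats a transportation problem with $N$ sources, $M$ sinks and total supply $S$ as an assignment problem with $S$ persons and $S$ objects. We ask whether the number of its iterations depends on the number of copies. Consider dense problems with values in $[0,C]$, started from the empty assignment and zero prices. If the sources bid in turn, at most $N\min\{M,N\}(C/\epsilon+3)$ iterations are needed, whatever the supplies. For $M\ge3$ and large $C/\epsilon$ this is tight within a constant factor. If they bid simultaneously, the worst case for bounded $N$ and $C/\epsilon$ is of order $\log S$ when each object is awarded separately, and of order $S$ when each sink pools its bids. The first bound extends to a continuum of objects. With $\epsilon$-scaling, it gives an $\epsilon$-optimal semi-discrete transport plan with exact masses, for any bounded measurable cost, after $O(N^3\log(C/\epsilon))$ iterations of at most $N$ exact quantile computations each.

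## 1. Introduction

This paper studies the number of iterations of the auction algorithm for transportation problems proposed by Bertsekas and Castañón [4]. That algorithm splits each of the $N$ sources into similar persons and each of the $M$ sinks into similar objects. The persons of a source bid together, and in doing so they also reprice the objects they already hold. It is shown in [4] that, for integer values, the result is optimal if the bidding increment $\epsilon$ is less than $1/m$, where
$$m=\min\{M,N\}.$$
Thus the accuracy of the method is governed by the number of similarity classes, and not by the total supply $S$. Is the same true of its speed? The termination proof in [4] counts price increases of individual objects, so it does not answer this question.

The answer depends on how competing bids are processed. The table gives our bounds for dense problems with real values in $[0,C]$, started from the empty assignment and zero prices.

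| Version | Upper bound on the iterations | Iterations in our examples |
|---|---|---|
| Gauss–Seidel: sources bid in turn | $mN(C/\epsilon+3)$ | at least $mN(C/\epsilon-3)/4$, for $M\ge3$ |
| Jacobi: objects awarded separately | $O(N^3(C/\epsilon+1)+N^2\log S)$ | at least $\log_2S$, with $N=2$, $C\le\epsilon$ |
| Jacobi: bids pooled at each sink | $S(C/\epsilon+1)$ | at least $(S-2)/4$, with $N=5$, $M=4$, $C\le4\epsilon$ |

For given $C/\epsilon$, the Gauss–Seidel count is bounded in terms of the number of sources alone, even if all objects are different. It is not bounded in terms of the number of sinks alone. The last two rows are the algorithms of sections 3 and 4 of [4]. The second of these is presented there as a restatement of the first, but we find that it can be exponentially slower.

The closest earlier results concern the $\epsilon$-relaxation and push-relabel methods [6,8] and their versions for unbalanced bipartite networks [2], whose running times are independent of the supplies. A bound of $O((M+N)^3\log(mC))$ operations is announced in [4] for a scaled auction with additional data structures; see also the generic algorithm of [5]. We borrow two ideas from [6,8]: the acyclicity of the admissible graph, and the path argument that bounds prices under scaling. In those methods, each change of a node price is at least $\epsilon$. Here the dual variable of a source can change by arbitrarily small amounts, and our main step is a quantitative substitute for acyclicity that allows for this. Walsh and Dieci [11] prove finite termination, for real data and finitely many sinks, of a different auction in which each bid goes to one sink. Auctions with few rounds are also known for approximately maximum $b$-matchings [9], where some supply may remain unassigned.

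A bound that does not involve the objects can be applied to infinitely many of them. This is the semi-discrete transport problem, for which the classical coordinate and Newton methods meet the mass constraints up to a tolerance, under regularity assumptions [10]. Agarwal et al. [1], answering a question in [10], gave a scaling algorithm with time $N^{O(d)}\log(C/\epsilon)$ in $\mathbb R^d$, given an integration oracle and costs with algebraic bisectors of bounded degree. We show that the auction itself meets the mass constraints exactly, after a number of bids that depends on neither dimension nor regularity. A bid is a stronger primitive than the oracle of [1], so this is not a comparison of running times.

Section 2 states the algorithm, and section 3 proves the main estimate. Sections 4 and 5 treat the Gauss–Seidel and Jacobi versions. Section 6 treats a continuum of objects.

## 2. The auction algorithm for similar persons and objects

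Source $i$ has a positive integer supply $\alpha_i$, and sink $j$ is a nonempty set of $\beta_j$ objects, with $\sum_i\alpha_i=\sum_j\beta_j=S$. We write $x\sim z$ if the objects $x$ and $z$ lie in the same sink. Source $i$ may receive objects from a union of sinks $A(i)$. It has a real value $a_i(x)=a_{ij}$ for each object $x$ of such a sink $j$. A *complete assignment* gives $\alpha_i$ objects of $A(i)$ to each source $i$, and we seek one of maximum total value.

We assume that a complete assignment exists, and that each $A(i)$ contains at least two sinks and more than $\alpha_i$ objects. A source violating one of the last two conditions has forced flows and can be eliminated.

The algorithm starts with all objects *free* (unassigned) and with prices $p(x)$ that are constant on each sink. We speak of the *standard case* when every $A(i)$ contains all objects, $0\le a_{ij}\le C$, and the initial prices are zero. The current values and profits are
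$$v_i(x)=a_i(x)-p(x),\qquad \pi_i=\max_{x\in A(i)}v_i(x).$$
Let $H_i$ be the set of objects held by $i$. Source $i$ is *active* if its *deficit* $d_i=\alpha_i-|H_i|$ is positive. It also has a *level* $w_i$, initially equal to $\pi_i$.

Fix $\epsilon>0$. In a *step*, a nonempty set of active sources bids, as follows. Ties are broken arbitrarily.

BIDDING PHASE

Each bidder $i$ *selects* a set $B_i$ of $d_i$ objects of highest value in $A(i)\setminus H_i$. It resets $w_i$ to the highest value in $A(i)\setminus(H_i\cup B_i)$. There is one exception: if $H_i\cup B_i$ lies in a single sink, that sink is called *exempt*, and $w_i$ is the highest value in $A(i)$ outside it. The source bids
$$a_i(x)-w_i+\epsilon \tag{1}$$
for every $x\in H_i\cup B_i$.

ASSIGNMENT PHASE

Each object that receives a bid goes to a highest bidder, and that bid becomes its price.

The algorithm stops when no source is active. An *iteration* consists of one bid by each source that is active at its start. In the *Jacobi version* these bids form one step; this is AUCTION-SOP of [4]. In the *Gauss–Seidel version* they form separate steps, in any order.

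A superscript $t$ denotes the state after step $t$, which we call time $t$. An object *changes hands* when it gets a new holder, including its first.

PROPOSITION 1

(a) Prices never decrease and levels never increase. If $x\in H_i^t$, then $v_i^t(x)=w_i^t-\epsilon$. If $i$ selects $x$ in step $t$, then $v_i^{t-1}(x)\ge w_i^t$, so its bid is at least $p^{t-1}(x)+\epsilon$.

(b) Let $x\in H_i^t$, $z\in A(i)$ and $z\not\sim x$. Then $v_i^t(z)\le w_i^t$. If $z$ changes hands in a step $\tau\ge t$, then $v_i^\tau(z)\le w_i^t-\epsilon$.

(c) Suppose that an object $x\in H_k^{t-1}$ is selected in step $t$. Then $p^t(z)\ge p^{t-1}(x)$ for all $z\sim x$, no such $z$ is free at time $t$, and $\pi_k^t\le w_k^{t-1}$.

*Proof*

(a) The statement on selected objects follows from the definition of the level. For the rest we use induction on the steps. By (1), it suffices to show that a bidder's level does not increase. This is clear at its first bid.

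After a bid, every object of $A(i)$ outside the exempt sink, if there is one, has value at most $w_i$. This remains true until the next bid, and settles the case with no exempt sink. Suppose sink $j$ was exempt. If $i$ now selects an object outside $j$, its new level is at most the value of that object. Otherwise $j$ is exempt again. In both cases the level does not increase.

(b) If $i$ bids for $z$ in step $t$, then $v_i^t(z)\le w_i^t-\epsilon$ and both claims follow. Otherwise
$$v_i^{t-1}(z)\le w_i^t. \tag{2}$$
Indeed, if $i$ bids in step $t$, it bids for $x$, so the sink of $z$ is not exempt. If $i$ does not bid, it held $x$ at time $t-1$, and (2) follows by induction. Both claims follow from (2), because a change of hands raises the price by at least $\epsilon$.

(c) The source selecting $x$ holds or selects every cheaper object of the same sink, and bids the same amount for these as for $x$. This proves the first claim. The second follows because $p^{t-1}(x)>p^0(x)$. Finally, $v_k^t(z)\le w_k^{t-1}$ holds for $z\sim x$ by the first claim and (a), and for the other $z\in A(k)$ by (b). Q.E.D.

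Let $\hat p_j$ be the lowest price in sink $j$. Parts (a) and (b) give the $\epsilon$-complementary slackness ($\epsilon$-CS) condition of [4]:
$$a_{ij}-\hat p_j\ge\pi_i-\epsilon\quad\text{whenever } i \text{ holds an object of sink } j. \tag{3}$$
By proposition 4 of [4], a complete assignment satisfying (3) is optimal if the values are integers and $\epsilon<1/m$.

## 3. Loops and the decrease of the levels

When a source takes an object from another, it passes on part of its deficit. We show that a deficit cannot travel around a cycle unless the levels on the cycle fall by a total of at least $\epsilon$.

An *interval* $[T,T']$ consists of the steps $T+1,\dots,T'$. For a given interval, put $\Delta_i=w_i^T-w_i^{T'}$. A *loop* in the interval is a cyclic sequence of triples $(i_s,x_s,t_s)$, $s=1,\dots,r$, with $r\ge1$, such that:

- the sources $i_s$ are distinct;
- $i_s$ holds $x_s$ at time $t_s\in[T,T']$;
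- with $q_s=p^{t_s}(x_s)$, we have
$$x_{s+1}\in A(i_s),\qquad a_{i_s}(x_{s+1})-q_{s+1}\ge w_{i_s}^{T'}. \tag{4}$$

By proposition 1(a), condition (4) holds if, during the interval, $i_s$ selects an object of the sink of $x_{s+1}$ whose price is then at least $q_{s+1}$.

PROPOSITION 2

Every loop satisfies $\sum_s\Delta_{i_s}\ge\epsilon$.

*Proof*

Take a shortest loop with $\sum_s\Delta_{i_s}<\epsilon$, and let $g_s=a_{i_s}(x_{s+1})-a_{i_s}(x_s)$. Since $a_{i_s}(x_s)-q_s\le w_{i_s}^T-\epsilon$, condition (4) gives
$$g_s\ge q_{s+1}-q_s+\epsilon-\Delta_{i_s}. \tag{5}$$
Summing, we obtain
$$\sum_sg_s>(r-1)\epsilon. \tag{6}$$
This excludes $r=1$. If $x_s\sim x_{s+1}$, then $g_s=0$, and (5) gives $q_{s+1}<q_s$. Deleting the $s$th triple would then leave a shorter loop of the same kind. Hence $x_s\not\sim x_{s+1}$ for every $s$.

Let $\tau_s\le t_s$ be the last step up to $t_s$ in which $i_s$ acquired $x_s$. Choose $u$ so that $\tau=\tau_{u+1}$ is the largest of these numbers.

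Suppose first that $\tau\le T$. Then every $i_s$ holds $x_s$ at time $\tau$. By proposition 1(a) and (b),
$$v_{i_s}^\tau(x_{s+1})-v_{i_s}^\tau(x_s)\le\epsilon$$
for all $s$. For $s=u$ the left side is at most zero, because $x_{u+1}$ changes hands in step $\tau$. The prices cancel in the sum over $s$, so $\sum_sg_s\le(r-1)\epsilon$. This contradicts (6).

Suppose next that $\tau>T$. Source $i_u$ holds $x_u$ at time $t=\max\{T,\tau_u\}\le\tau$. By (4) and proposition 1(b),
$$w_{i_u}^{T'}\le a_{i_u}(x_{u+1})-q_{u+1}\le v_{i_u}^\tau(x_{u+1})\le w_{i_u}^t-\epsilon\le w_{i_u}^T-\epsilon.$$
Thus $\Delta_{i_u}\ge\epsilon$, again a contradiction. Q.E.D.

We next bound the total decrease available. Call $R\ge0$ a *profit bound* for a run if $\pi_i^t\ge\pi_i^0-R$ whenever $i$ is active at time $t$. The next proposition is the usual estimate of scaling methods [6,8], adapted to our setting.

PROPOSITION 3

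(a) In the standard case, $C$ is a profit bound.

(b) If some complete assignment satisfies $\delta$-CS with the initial prices, then $m(\delta+\epsilon)$ is a profit bound.

*Proof*

(a) While a source is active, some object is free. Hence $\pi_i^t\ge0\ge\pi_i^0-C$.

(b) Let $k$ be active at time $t$. Draw an arc from source $i$ to sink $j$ if the given complete assignment gives $i$ an object of $j$. Draw an arc from $j$ to $i$ if $i$ holds an object of $j$ at time $t$.

Let $I$ be the set of sources reachable from $k$, including $k$. The reachable sinks contain at least $\sum_{i\in I}\alpha_i$ objects. Their holders belong to $I$ and hold fewer objects than this. There is therefore a simple path $k=i_1,j_1,\dots,i_r,j_r$ such that $j_r$ has a free object, and $r\le m$.

Put $U_i=\pi_i^0-\pi_i^t$ and $V_j=\hat p_j^t-\hat p_j^0$. The $\delta$-CS condition gives $U_{i_s}\le V_{j_s}+\delta$, and (3) gives $V_{j_s}\le U_{i_{s+1}}+\epsilon$. Since $V_{j_r}=0$, we obtain $U_k\le r(\delta+\epsilon)$. Q.E.D.

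A source is *challenged* in a step if an object it holds is selected. An interval is *costly* if the sum of $\Delta_k$ over the sources challenged during it is at least $\epsilon$.

PROPOSITION 4

A run with profit bound $R$ has at most $N(R/\epsilon+2)$ costly intervals no two of which share a step.

*Proof*

Suppose $k$ is challenged in step $t$ and again in a later step $t'$. In step $t'$ it either bids or loses an object, so it is active at time $t'-1$ or $t'$. Profits never increase, so proposition 1(c) gives
$$w_k^{t-1}\ge\pi_k^t\ge\pi_k^0-R=w_k^0-R.$$

Now take finitely many disjoint costly intervals, and consider those in which $k$ is challenged. At the start of the second last of them, the level of $k$ is still at least $w_k^0-R$. The sum of $\min\{\Delta_k,\epsilon\}$ over them is therefore at most $R+2\epsilon$. Sum this bound over $k$. Each costly interval contributes at least $\epsilon$ to the total. Q.E.D.

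## 4. The Gauss–Seidel version

A source that bids alone wins every object it bids for. It becomes active again only when it is challenged.

PROPOSITION 5

Let $R$ be a profit bound.

(a) The Gauss–Seidel version terminates within $mN(R/\epsilon+3)$ iterations.

(b) If active sources bid one at a time in a completely arbitrary order, the algorithm terminates within $2^NN(R/\epsilon+3)$ steps.

*Proof*

(a) By proposition 4, it suffices to show that a block of $m$ consecutive iterations is costly if some source $k_m$ is active at its end.

Suppose $k_s$ is active at the end of the $s$th iteration of the block. It was inactive either at the start of that iteration or just after its own bid. Some source $k_{s-1}$ therefore made it active during the iteration, by taking from it an object $x_s$. Let $t_s$ be the time just before this step, and let $q_s=p^{t_s}(x_s)$. Source $k_{s-1}$ was active at the start of the iteration, so we can continue backwards. We obtain sources $k_0,\dots,k_m$ and objects $x_1,\dots,x_m$, with $t_1<\dots<t_m$.

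If a source is repeated, choose $u<u'$ with $k_u=k_{u'}$ and $u'-u$ minimal. The triples $(k_s,x_s,t_s)$, $u<s\le u'$, form a loop.

If no source is repeated, then $m<N$, so $m=M$. Some sink has a free object at the end of the block, and by proposition 1(c) it contains none of $x_1,\dots,x_M$. Hence $x_u\sim x_{u'}$ for some $u<u'$. The same proposition gives $q_{u'}\ge q_u$. The triples $(k_s,x_s,t_s)$, $u\le s<u'$, therefore form a loop.

In both cases all sources of the loop are challenged, so the block is costly by proposition 2.

(b) In an interval that is not costly, draw an arc from $i$ to $k$ whenever a bid of $i$ makes $k$ active. This graph is acyclic by proposition 2. Number the sources so that all arcs go from lower to higher numbers. If $n_k$ is the number of bids of $k$ in the interval, then $n_k\le1+\sum_{i<k}n_i$. The interval thus has at most $2^N-1$ steps, and the bound follows from proposition 4. Q.E.D.

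The bound in (a) has the right order in $M$, $N$ and $C/\epsilon$. In the following example one unit of deficit circulates around a ring, and about $N$ laps are needed to lower the levels by $\epsilon$.

PROPOSITION 6

Let $N\ge2$, $M\ge3$ and $C\ge3\epsilon$. There is a standard problem with $N$ sources and at most $M$ sinks on which the Gauss–Seidel version, with the order and tie rule given below, takes at least $mN(C/\epsilon-3)/4$ iterations.

*Proof*

The sources bid in increasing order. Ties go first to free objects, then to the lowest-numbered holder, and then to the lowest-numbered sink. Rescale so that $\epsilon=1$, and put
$$K=\lfloor C\rfloor-1,\qquad r=\lfloor m/2\rfloor+1,\qquad n=N-r+1,\qquad L=nK+2.$$
There are $r+1\le M$ sinks. Sinks $1,\dots,r-1$ have $L$ objects each, sink $r$ has $nL$, and the last sink has one object $z$. Source $N$ has supply $L+1$, and the others have supply $L$. We call the $n$ sources $r,\dots,N$ the *group*.

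The *home* of source $i$ is sink $\min\{i,r\}$. For $i\ge2$ its *target* is the preceding sink, and the target of source 1 is sink $r$. Home objects are worth $K$. Target objects are worth $K+1$, except to source 1, for which they are worth $K$. We set $a_i(z)=i/(2N)$, which makes the sources dissimilar. All other values are zero.

In the first iteration every source takes $L$ home objects at price 1 and has level $K$. Source $N$ also takes one object from source $r-1$.

Define the *depth* of source $i$ as $e_i=K-w_i$, and the depth of object $x$ for a bidder $i$ as $K-v_i(x)$. Let $\lambda$ be the smallest depth in the group. We maintain three properties: the total deficit is one, sources hold only home and target objects, and the depths of the sources are integers with
$$\lambda+1\ge e_1\ge\dots\ge e_{r-1}\ge e_k\qquad(k\ge r). \tag{7}$$
A home object held by $k$ has price $e_k+1$. A target object held by $k$ has price $e_k+2$ if $k\ge2$, and $e_1+1$ if $k=1$.

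Suppose that $\lambda\le K-2$ and that every source holds at least two home objects. Objects outside the home and target of the active source $i$ then have depth greater than $\lambda+1$. There are three cases.

*Case (a): $2\le i\le r-1$.* The home objects of $i-1$ have depth $e_{i-1}\le\lambda+1$. Objects held by others in the home of $i$ have depth at least $\lambda+2$. So $i$ takes a home object of $i-1$, and $e_i$ becomes $e_{i-1}$.

*Case (b): $i=1$.* The home objects of a group member $k$ have depth $e_k+1$. Objects held by others in sink 1 have depth at least $\lambda+2$. So source 1 takes a home object from a member of depth $\lambda$, and $e_1$ becomes $\lambda+1$.

*Case (c): $i\ge r$.* The home objects of $r-1$ have depth $e_{r-1}\le\lambda+1$. The objects of another member $k$ have depth $e_k+1\ge\lambda+1$. Those of source 1 in sink $r$ have depth $e_1+1>e_{r-1}$. By the tie rule, $i$ takes a home object of $r-1$, and $e_i$ becomes $e_{r-1}$.

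Each case preserves the three properties. The deficit thus makes laps of $r$ iterations, through $r-1,\dots,1$ and one group member. In a lap, each source loses at most one home object, and the sum of the depths in the group grows by at most one. Both suppositions therefore hold at every bid of the first $n(K-1)$ laps. Finally, $rn(K-1)\ge mN(C-3)/4$. Q.E.D.

## 5. The Jacobi versions

THE AUCTION WITH SEPARATE AWARDS

When sources bid simultaneously, several may select the same object. This costs an additive term logarithmic in $S$.

PROPOSITION 7

(a) With profit bound $R$, the Jacobi version terminates within
$$2N^2\bigl(N(R/\epsilon+2)+\log_2S+1\bigr)$$
iterations.

(b) For every power of two $S\ge4$, there is a standard problem with $N=2$ and $C\le\epsilon$ on which it takes at least $\log_2S$ iterations, however ties are broken.

*Proof*

(a) Consider a block of $2N^2$ iterations that is not costly. A source challenged in the block lowers its level by less than $\epsilon$, so it raises its bids for its own objects by less than $\epsilon$. Every selected object therefore goes to one of the sources that selected it.

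Draw an arc from $i$ to $k$ if $i$ selects an object held by $k$ during the block. By proposition 2 this graph is acyclic. Choose heights $h_i\in\{1,\dots,N\}$ that decrease strictly along arcs, and let $\Phi=\sum_ih_id_i$. Each selected object lowers $\Phi$ by at least one.

The total deficit equals the number of free objects, so it never increases. Let $D$ and $D'$ be its values at the start and end of the block. Each iteration selects at least $\max_id_i\ge D'/N$ objects, and initially $\Phi\le ND$. Hence $2ND'\le ND$, that is, $D'\le D/2$.

Divide the run into such blocks. Among those that end before termination, at most $\log_2S$ are not costly, and at most $N(R/\epsilon+2)$ are costly.

(b) Let $S=2^{L+1}$ and $\epsilon=1$, and let both supplies be $2^L$. For $t=1,\dots,L$, there are sinks $P_t$ and $Q_t$ with $2^{L-t}$ objects each. Source 1 values them at $2\cdot4^{-t}$ and $4^{-t}$ respectively, and source 2 has these values reversed. A last sink has two objects of value zero.

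Assigned objects cost at least 1, so free objects are always preferred. By induction, in iteration $t\le L$ both sources have deficit $2^{L-t+1}$, select $P_t\cup Q_t$, and compute the same level. Source 1 wins $P_t$ and source 2 wins $Q_t$. Both are still active after $L$ iterations. Q.E.D.

These bounds combine with $\epsilon$-scaling. Consider a possibly sparse problem with integer values in $[0,C]$, $C\ge1$, and fix $\theta>1$. Run the algorithm with $\epsilon=C/\theta,\ C/\theta^2,\dots$, ending with the first value below $1/m$. Each phase starts from the empty assignment. The first uses zero prices, and each later one uses the final prices $\hat p_j$ of its predecessor.

PROPOSITION 8

This procedure finds an optimal assignment. The total number of iterations is $O(Nm^2\log(mC))$ in the Gauss–Seidel version, and $O(N^2(Nm+\log S)\log(mC))$ in the Jacobi version.

*Proof*

Every complete assignment satisfies $C$-CS with zero prices. Together with (3), this shows that proposition 3(b) applies in every phase with $\delta=\theta\epsilon$. Apply propositions 5(a) and 7(a) with $R/\epsilon=m(\theta+1)$. There are $O(\log(mC))$ phases. Q.E.D.

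THE AUCTION WITH POOLED BIDS

In section 4 of [4], bids are addressed to sinks, and each sink accepts the highest bids up to its demand. We call this the *pooled version*. All active sources bid as in section 2, and sink $j$ collects the following offers:

- from each bidder $i$, as many units as $H_i\cup B_i$ has objects in $j$, at the price (1);
- from each other source, its holdings in $j$ at their current price;
- the free objects of $j$, at their initial price.

The $\beta_j$ highest-priced units determine the new holdings and prices. The text of [4] lists only the current bids. We let the other holdings stand, since otherwise a source would lose its flow whenever it did not bid.

Two sources that select the same object can now both be served, at the expense of a third whose object neither selected. An object may then change hands with a price increase much smaller than $\epsilon$, and proposition 2 fails. The resulting behavior resembles the flow looping of $\epsilon$-relaxation started with a cyclic admissible graph [6,7]. Here the algorithm creates the cycle itself, from the empty assignment.

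PROPOSITION 9

(a) In the standard case, the pooled version terminates within $S(C/\epsilon+1)$ iterations.

(b) For every even $K\ge4$, there is a standard problem with integer data, $N=5$, $M=4$, $S=4K+2$ and $C=3K+1$, on which the pooled version with $\epsilon=K$ takes at least $K$ iterations, however ties are broken.

*Proof*

(a) We show by induction that $\pi_i\le w_i$ for every active source. Given this, levels do not increase, so every unit of a sink is matched by an offer at no lower price. The sorted list of prices in each sink is then nondecreasing in time. After a bid by $i$, each non-exempt sink $j$ has at least $\beta_j$ units offered at $a_{ij}-w_i$ or more. If a sink is exempt, $i$ can be active again only after a unit of its offer is rejected there, and then all prices there are at least its bid. This completes the induction.

A best object of an active source has nonnegative value, hence price at most $C$. The offer made for it is higher by at least $\epsilon$. Thus $\sum_x\min\{p(x),C+\epsilon\}$ grows by at least $\epsilon$ in each iteration, which gives the bound.

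(b) The values, supplies and demands are as follows.

| | sink 1 | sink 2 | sink 3 | sink 4 | supply |
|---|---|---|---|---|---|
| source 1 | $3K$ | $2K+1$ | $3K+1$ | $0$ | $K+1$ |
| source 2 | $2K+1$ | $3K$ | $3K+1$ | $0$ | $K$ |
| source 3 | $1$ | $0$ | $0$ | $0$ | $K/2$ |
| source 4 | $0$ | $1$ | $0$ | $0$ | $K/2$ |
| source 5 | $0$ | $0$ | $3K$ | $0$ | $K+1$ |
| demand | $K$ | $K$ | $K+1$ | $K+1$ | |

In iteration 1, sources 1 and 2 bid $K+1$ at sink 3. Source 5 bids $4K$ and wins all of it. Sources 3 and 4 obtain half of sinks 1 and 2 respectively, at price $K+1$.

In iteration 2, source $i\in\{1,2\}$ has value $3K$ for the free half of sink $i$, value $2K+1$ for the free half of sink $3-i$, and value $2K-1$ for the held half of sink $i$. All other values are lower. Both sources select both free halves, and source 1 also selects one object of source 3. Both levels become $2K-1$. Source $i$ bids $2K+1$ at sink $i$ and $K+2$ at sink $3-i$. These bids displace sources 3 and 4 entirely. Source 1 is fully served, and source 2 is one unit short at sink 1.

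In iteration 3, the only objects of nonnegative value to sources 3 and 4 are in sink 4. Both are served there, and one object remains free.

We claim that the following holds at the start of iteration $t$, for $3\le t\le K$. Exactly one source $i\in\{1,2\}$ is active, with deficit one; it is source 2 for odd $t$ and source 1 for even $t$. Its rival $3-i$ holds $K/2+1-\lfloor t/2\rfloor$ objects of sink $i$, at price $K+t-1$. The rival's other objects are in sink $3-i$, at price $2K+t-2$.

This holds for $t=3$. Suppose it holds for some $t\le K-1$. The rival has at least two objects in sink $i$, and their value to $i$ is $2K-t+1>0$. Every other object not held by $i$ has value at most zero. So $i$ selects one of the rival's objects in sink $i$ and sets $w_i=2K-t+1$. It bids $2K+t-1$ at sink $i$ and $K+t$ at sink $3-i$. The rival loses one unit, and the claim holds for $t+1$. In particular, iteration $K$ takes place. Q.E.D.

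On this problem the Gauss–Seidel version needs at most 125 iterations, and the Jacobi version with separate awards needs $O(\log K)$. The example has two further consequences.

First, the scaling schedule described in [4] begins with $\epsilon=\frac12\max|a_{ij}|$. Subtracting $K+1$ from all values changes no bid and makes this quantity equal to $K$. Hence the pooled version, with that schedule, zero initial prices and no adaptive changes of $\epsilon$, takes a number of iterations exponential in the input length. We make no claim about the TRANSAUCTION code of [4], which has additional heuristics.

Second, the state after iteration 3 satisfies the strengthened $\epsilon$-CS condition that [4] requires of a starting point: each held object is, for its holder, within $\epsilon$ of the best value in any other sink. From that state on only one source is active, and all three versions behave as in the proof. Propositions 5 and 7 therefore do not extend to all the starting points allowed in [4].

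## 6. The auction algorithm for a continuum of objects

Let $(X,\mu)$ be a nonatomic probability space and $N\ge2$. Let $a_1,\dots,a_N:X\to[0,C]$ be measurable, and let $\alpha_1,\dots,\alpha_N$ be positive reals with sum one. The semi-discrete transport problem is
$$\text{maximize}\quad\sum_i\int a_if_i\,d\mu\qquad\text{subject to}\quad f_i\ge0,\quad\sum_if_i=1,\quad\int f_i\,d\mu=\alpha_i. \tag{8}$$
Dense transportation problems with real supplies and demands are included, by representing sinks as intervals.

Each point is now its own sink, so no sink is ever exempt. The deficit is $d_i=\alpha_i-\mu(H_i)$, and maxima are replaced by suprema. A bidder selects a measurable set $B_i\subset X\setminus H_i$ of measure $d_i$, on which $v_i$ is at least as large as on the rest of $X\setminus H_i$. Such a set exists: take the points above the appropriate quantile of $v_i$, and use nonatomicity to add part of the set where $v_i$ equals that quantile.

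PROPOSITION 10

Started from zero prices, the Gauss–Seidel version terminates within $N^2(C/\epsilon+3)$ iterations. It produces disjoint sets with $\mu(H_i)=\alpha_i$ and
$$a_i(x)-w_i\ge\max_k\{a_k(x)-w_k\}-\epsilon\qquad\text{for all }x\in H_i. \tag{9}$$
Their total value is within $\epsilon$ of the optimum of (8). For $\epsilon\le C$, the same conclusions are reached with $\epsilon$-scaling in at most
$$3N^2(N+1)\bigl(\lceil\log_2(C/\epsilon)\rceil+1\bigr)$$
iterations.

*Proof*

The proofs of propositions 1 and 2 compare individual objects and apply unchanged. In proposition 3, replace numbers of objects by measures and $m$ by $N$. The reachable points form a finite union of sets of the given complete assignment, so they form a measurable set.

Call a source challenged only when a subset of its holdings of positive measure is selected in a step. A challenged source is still active just before or just after that step, so proposition 4 holds. A step that makes a source active challenges it in this sense. Hence the proof of proposition 5 applies with $m=N$, where only the case of a repeated source occurs. This gives the first bound.

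At termination all deficits are zero, so the free set is null. Since no sink is exempt, $a_k(x)\le w_k+p(x)$ for all $k$ and $x$. On $H_i$ we have $a_i(x)=w_i+p(x)-\epsilon$. These relations give (9). For any feasible $f$ they also give
$$\sum_i\int a_if_i\,d\mu\le\sum_i\alpha_iw_i+\int p\,d\mu=\sum_i\int_{H_i}a_i\,d\mu+\epsilon.$$

For scaling, use the increments $2^k\epsilon$, $k=\lceil\log_2(C/\epsilon)\rceil,\dots,0$. Keep the prices and empty the assignment between phases. By proposition 3, each phase has a profit bound of $3N$ times its increment. It therefore takes at most $N^2(3N+3)$ iterations. Q.E.D.

The Jacobi version need not terminate here, even with two sources. In the example of proposition 7(b), partition $X$ into sets $P_t,Q_t$ of measure $2^{-t-1}$, for all $t\ge1$, and let $\alpha_1=\alpha_2=1/2$. After $t$ iterations each source has deficit $2^{-t-1}$.

## 7. Conclusions

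When the sources bid in turn from the empty assignment, the joint bid of similar persons makes the number of iterations bounded independently of the objects. In the standard case, with at least three sinks and large $C/\epsilon$, the worst case is of order $N\min\{M,N\}\,C/\epsilon$. The corresponding bound for the ordinary auction on the expanded assignment problem is of order $SC/\epsilon$ [3,10]. For the worst-case number of iterations, it is thus better to let the smaller side of an unbalanced problem bid. Simultaneous bidding brings back a dependence on the total supply, which is logarithmic when objects are awarded separately and linear when bids are pooled. We have not determined the exact dependence on $N$ in the Jacobi bound, or whether the scaled bounds of propositions 8 and 10 are tight.
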